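\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Convergence Proof for the Inexact Global Regularization of Mathematical Programs with Vanishing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global regularization of a mathematical program with vanishing constraints (MPVC) relaxes each constraint $G_iH_i\le 0$ to $G_iH_i\le t$. Hoheisel, Pablos, Pooladian, Schwartz and Steverango proved that, under MPVC-MFCQ, limits of $\eps$-stationary points of the relaxed problems are T-stationary if $\eps=O(t)$. We derive this theorem from one algebraic identity and one passage to the limit, treating all vanishing constraints alike. The argument needs only $\eps=o(\sqrt t)$, and an example shows that this weaker condition is sharp.
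\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns the \emph{mathematical program with vanishing constraints (MPVC)}
\begin{equation}\label{eq:MPVC}
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g_i(x)\le 0\quad (i=1,\dots,m),\qquad h_i(x)=0\quad (i=1,\dots,p),\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0\quad (i=1,\dots,l),
\end{array}
\end{equation}
with $C^1$ data $f,g_i,h_i,G_i,H_i:\R^n\to\R$. The model goes back to Achtziger and Kanzow \cite{AcK08}. A standard way of solving it is the \emph{global regularization}, which replaces the bound $0$ on $G_iH_i$ by $t>0$ and lets $t$ tend to zero. Scholtes \cite{Sch01} proposed this scheme for mathematical programs with complementarity constraints (MPCCs), and it was carried over to MPVCs by Izmailov and Solodov \cite{IzS09} and by Achtziger et al.\ \cite{AKH12}. For MPCCs, convergence under a Mangasarian--Fromovitz condition is shown in \cite{HKS13}, and inexactly solved subproblems are analyzed by Kanzow and Schwartz \cite{KaS15}.

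Hoheisel et al.\ \cite{HPPSS} study four regularizations of \eqref{eq:MPVC} with inexactly solved subproblems. Their main result, \cite[Theorem~3.1]{HPPSS}, singles out the global one: if the tolerances satisfy $\eps_k=O(t_k)$ and MPVC-MFCQ holds at the limit of the iterates, then this limit is T-stationary. Their proof, the only one we know of, works through the five classes of indices determined by the signs of $G_i$ and $H_i$ at the limit. It uses a series of arguments by contradiction to control the signs and the size of the multipliers.

We give a proof that does not distinguish between these classes and that assumes only $\eps_k=o(\sqrt{t_k})$. It rests on the following observation. Let $\nu$ and $\delta$ be the multipliers of $H\ge0$ and $GH\le t$, and let $\eta^G=\delta H$ and $\eta^H=\nu-\delta G$ be the resulting MPVC multipliers. Then
\begin{equation}\label{eq:identity}
\eta^G\eta^H+t\delta^2=\delta\,\big[\nu H-\delta(GH-t)\big],
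\end{equation}
and the two terms in the bracket are exactly the complementarity residuals that $\eps$-stationarity bounds by $\eps$. Thus \eqref{eq:identity} controls both the sign of $\eta^G\eta^H$ and the size of $\sqrt t\,\delta$.

The other ingredients are known. The formulas for $\eta^G$ and $\eta^H$ come from \cite{Sch01} and are used, on part of the index set, in \cite{HPPSS}. We normalize the multipliers as in the classical Fritz John argument \cite{MaF67}. Appending components of $\delta$ to the normalized vector is also done in \cite{HPPSS}; here all of them are appended, with the weight $\sqrt t$. Describing stationarity by conditions that survive limits is the viewpoint of sequential optimality conditions, developed for MPCCs by Ramos \cite{Ram16} and Andreani et al.\ \cite{AHSS19}. Finally, as we recall it, the MPCC theorem in \cite{KaS15} is stated for the constraint $G_iH_i\le t^2$ with $\eps=o(t)$. This is the same square-root scale, so we claim no priority for the scale itself.

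Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:conv} contains the proof, the example on sharpness and a comparison with \cite{HPPSS}. Some remarks follow in Section~\ref{sec:final}.

Gradients are column vectors, inequalities between vectors hold componentwise, and unit vectors refer to the Euclidean norm.

\section{Preliminaries}\label{sec:prelim}

All notions in this section agree with those of \cite[Section~2]{HPPSS}. No result from the literature will be needed.

\subsection{Approximate Stationarity for Nonlinear Programs}

\begin{definition}\label{def:eps}
Let $\eps\ge0$. A point $x$ is \emph{$\eps$-stationary} for the problem of minimizing $f$ subject to $g\le0$ and $h=0$ if there are multipliers $\lambda,\mu$ with
\[
\Big\|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)+\sum_i\mu_i\nabla h_i(x)\Big\|_\infty\le\eps
\]
and, for all $i$,
\[
g_i(x)\le\eps,\qquad \lambda_i\ge-\eps,\qquad |\lambda_ig_i(x)|\le\eps,\qquad |h_i(x)|\le\eps .
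\]
\end{definition}

The $0$-stationary points are the KKT points.

\subsection{Stationarity and Constraint Qualification for MPVCs}

Let $x^*$ be feasible for \eqref{eq:MPVC} and put $I_g:=\{i\mid g_i(x^*)=0\}$. The indices $1,\dots,l$ fall into the classes $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, where the two subscripts record the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. For a multiplier vector $y=(\lambda,\mu,\eta^G,\eta^H)\in\R^m\times\R^p\times\R^l\times\R^l$ we write
\[
A(x)y:=\sum_{i=1}^m\lambda_i\nabla g_i(x)+\sum_{i=1}^p\mu_i\nabla h_i(x)+\sum_{i=1}^l\big[\eta_i^G\nabla G_i(x)-\eta_i^H\nabla H_i(x)\big].
\]
The matrix $A(x)$ depends continuously on $x$. We call $y$ \emph{admissible} at $x^*$ if
\begin{equation}\label{eq:adm}
\begin{array}{ll}
\lambda\ge0, & \lambda_i=0\quad (i\notin I_g),\\[2pt]
\eta^G\ge0, & \eta^G_i=0\quad (i\in I_{+-}\cup I_{0-}\cup I_{0+}),\\[2pt]
\eta^H_i\ge0\quad (i\in I_{0-}),\qquad & \eta^H_i=0\quad (i\in I_{+0}\cup I_{+-}).
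\end{array}
\end{equation}

\begin{definition}
A feasible point $x^*$ of \eqref{eq:MPVC}
\begin{itemize}
\item[(a)] is \emph{weakly stationary} if $\nabla f(x^*)+A(x^*)y=0$ for some admissible $y$;
\item[(b)] is \emph{T-stationary} if such a $y$ can be chosen with $\eta_i^G\eta_i^H\le0$ for all $i\in I_{00}$;
\item[(c)] satisfies \emph{MPVC-MFCQ} if $y=0$ is the only admissible vector with $A(x^*)y=0$.
\end{itemize}
\end{definition}

Weak stationarity is due to \cite{IzS09} and T-stationarity to \cite{DSS12}. Part (c) spells out the positive linear independence required in \cite[Definition~2.5(b)]{HPPSS}: the coefficients of $\nabla g_i$ $(i\in I_g)$, $-\nabla H_i$ $(i\in I_{0-})$ and $\nabla G_i$ $(i\in I_{+0}\cup I_{00})$ are nonnegative, while those of $\nabla h_i$ and of $\nabla H_i$ $(i\in I_{0+}\cup I_{00})$ are free.

\section{Convergence Properties of the Global Regularization}\label{sec:conv}

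\subsection{The Convergence Theorem}

For $t>0$, let $R^S(t)$ be the nonlinear program
\[
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad -H_i(x)\le0,\quad G_i(x)H_i(x)-t\le 0\quad (i=1,\dots,l).
\]

\begin{theorem}\label{thm:main}
Let $t_k>0$ and $\eps_k\ge0$ satisfy $t_k\to0$ and $\eps_k/\sqrt{t_k}\to0$. Let $x^k$ be $\eps_k$-stationary for $R^S(t_k)$, and suppose that $x^k\to x^*$. Then $x^*$ is feasible for \eqref{eq:MPVC}, and it is T-stationary if it satisfies MPVC-MFCQ.
\end{theorem}

\begin{proof}
Since $t_k,\eps_k\to0$, the limit $x^*$ is feasible. Let $\lambda^k,\mu^k,\nu^k,\delta^k$ be multipliers from Definition~\ref{def:eps} for the four groups of constraints, and replace all negative entries of $\lambda^k,\nu^k,\delta^k$ by zero. This preserves the complementarity bounds. It changes the gradient of the Lagrangian by $O(\eps_k)$, because the constraint gradients are bounded along $\{x^k\}$. Write $G_i^k:=G_i(x^k)$ and $H_i^k:=H_i(x^k)$, and set
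\[
\eta_i^{G,k}:=\delta_i^kH_i^k,\qquad \eta_i^{H,k}:=\nu_i^k-\delta_i^kG_i^k,\qquad y^k:=(\lambda^k,\mu^k,\eta^{G,k},\eta^{H,k}).
\]
By the product rule, the gradient of the Lagrangian equals $\nabla f(x^k)+A(x^k)y^k$. Hence
\begin{equation}\label{eq:a}
\nabla f(x^k)+A(x^k)y^k\to0,\qquad \lambda^k\ge0,\qquad \lambda_i^kg_i(x^k)\to0 .
\end{equation}
For every $i=1,\dots,l$ we have $\nu^k_i,\delta^k_i\ge0$ and $H_i^k\ge-\eps_k$, and both $|\nu_i^kH_i^k|$ and $|\delta_i^k(G_i^kH_i^k-t_k)|$ are at most $\eps_k$. Therefore
\begin{gather}
\eta_i^{G,k}G_i^k+\eta_i^{H,k}H_i^k=\nu_i^kH_i^k\to0,\qquad
\eta_i^{G,k}\ge-\eps_k\delta_i^k,\qquad
\eta_i^{H,k}\ge0\ \text{ if }G_i^k<0,\label{eq:b}\\
\eta_i^{G,k}\eta_i^{H,k}+t_k(\delta_i^k)^2=\delta_i^k\big[\nu_i^kH_i^k-\delta_i^k(G_i^kH_i^k-t_k)\big]\le2\eps_k\delta_i^k.\label{eq:c}
\end{gather}

Choose $\rho_k\in(0,1]$ such that $\rho_k\,(1,\,y^k,\,\sqrt{t_k}\,\delta^k)$ is a unit vector. Along a subsequence, these vectors converge to a unit vector $(\rho,y,\zeta)$, where $y=(\lambda,\mu,\eta^G,\eta^H)$. Moreover,
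\[
\rho_k\eps_k\delta_i^k\le\eps_k/\sqrt{t_k}\to0 .
\]
Multiplying \eqref{eq:a} and \eqref{eq:b} by $\rho_k$, and \eqref{eq:c} by $\rho_k^2$, we obtain in the limit
\begin{gather}
\rho\nabla f(x^*)+A(x^*)y=0,\qquad \lambda\ge0,\qquad \lambda_ig_i(x^*)=0,\label{eq:A}\\
\eta_i^GG_i(x^*)+\eta_i^HH_i(x^*)=0,\qquad \eta_i^G\ge0,\qquad \eta_i^H\ge0\ \text{ if }G_i(x^*)<0,\label{eq:B}\\
\eta_i^G\eta_i^H+\zeta_i^2\le0.\label{eq:C}
\end{gather}
The numbers $\eta_i^GG_i(x^*)$ and $\eta_i^HH_i(x^*)$ have sum zero by \eqref{eq:B}. Their product is nonnegative, since $\eta_i^G\eta_i^H\le0$ and $G_i(x^*)H_i(x^*)\le0$. So both are zero. Together with \eqref{eq:A} and \eqref{eq:B}, this says that $y$ is admissible.

If $\rho=0$, then \eqref{eq:A} and MPVC-MFCQ give $y=0$, and \eqref{eq:C} gives $\zeta=0$, which is impossible for a unit vector. Hence $\rho>0$, and by \eqref{eq:A} and \eqref{eq:C} the point $x^*$ is T-stationary with multiplier $y/\rho$.
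\end{proof}

The theorem of Hoheisel et al.\ and its exact version are special cases.

\begin{corollary}[{\cite[Theorem~3.1 and Corollary~3.2]{HPPSS}}]
Suppose that $t_k\downarrow0$, that $\eps_k=O(t_k)$, and that $\eps_k$-stationary points $x^k$ of $R^S(t_k)$ converge to a point $x^*$ satisfying MPVC-MFCQ. Then $x^*$ is T-stationary. This applies in particular when the $x^k$ are KKT points.
\end{corollary}

\begin{proof}
We have $\eps_k/\sqrt{t_k}=O(\sqrt{t_k})\to0$, so Theorem~\ref{thm:main} applies. For KKT points, take $\eps_k=0$.
\end{proof}

\subsection{Sharpness of the Tolerance}

If $\eps_k=c\sqrt{t_k}$, however small the constant $c>0$, even weak stationarity can fail.

\begin{example}\label{ex:sharp}
Fix $c>0$ and take $n=2$, $m=p=0$, $l=1$ and
\[
f(x)=cx_1+x_2/c,\qquad G(x)=x_1,\qquad H(x)=x_2 .
\]
At $x^*=(0,0)^T$ the gradients of $G$ and $H$ are linearly independent, so MPVC-MFCQ holds. The equation $\nabla f(x^*)+A(x^*)y=0$ forces $\eta^G=-c<0$. Hence $x^*$ is not weakly stationary.

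For $t>0$ put
\[
x^t:=-\sqrt t\,(1/c,\;c)^T,\qquad \nu^t:=0,\qquad \delta^t:=1/\sqrt t .
\]
The gradient of the Lagrangian of $R^S(t)$ is $(c,1/c)^T+\delta^t(x_2^t,x_1^t)^T=0$. Furthermore, $G(x^t)H(x^t)=t$ and $H(x^t)=-c\sqrt t$. Thus $x^t$ is $c\sqrt t$-stationary for $R^S(t)$, and $x^t\to x^*$ as $t\downarrow0$.
\end{example}

\subsection{Comparison with the Original Proof}

Three parts of the proof in \cite{HPPSS} are no longer needed.
\begin{itemize}
\item There, the multipliers are defined piecewise on the index classes, which leaves remainder terms in the stationarity equation, and the supports and signs are checked class by class. Here one formula serves all indices and leaves no remainder. The supports follow from the fact that two real numbers with sum zero and nonnegative product vanish.
\item There, unbounded $\delta_i^k$ are handled by comparing $G_i^kH_i^k$ with $\eps_k$ in separate arguments by contradiction: one for the sign of $\eta_i^G$ on $I_{00}$, one for boundedness on $I_{0+}$, and two for the sign of $\eta_i^G\eta_i^H$. All four are replaced by \eqref{eq:c}.
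\item There, one passes to the limit twice, first to prove boundedness and then to prove stationarity. Here a single limit suffices.
\end{itemize}

\section{Final Remarks}\label{sec:final}

The constraint qualification enters only in the last paragraph of the proof of Theorem~\ref{thm:main}. Without it, the argument still yields a Fritz John form of T-stationarity: there are $\rho\ge0$ and an admissible $y$, not both zero, with $\rho\nabla f(x^*)+A(x^*)y=0$ and $\eta_i^G\eta_i^H\le0$ for all $i$.

In practical terms, a subproblem with $t=10^{-8}$ has its critical tolerance at the order of $10^{-4}$ rather than $10^{-8}$. The identity \eqref{eq:identity} is specific to the constraint $G_iH_i\le t$. The local, L-shaped and nonsmooth regularizations are the subject of separate theorems in \cite{HPPSS}, which we have not addressed.

\end{document}
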